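# An Interior Method for Tree-Sparse Quadratic Programs of Fixed Depth with Iteration Count Polylogarithmic in the Tree Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interior methods for multistage stochastic programs solve each KKT system in time linear in the size of the scenario tree, but their worst-case iteration bound grows like the square root of that size. We replace this square root by a power of the logarithm when the number $T$ of stages is fixed. Consider a linear or convex quadratic program with $n$ inequalities, node dimension at most $k_t$ in stage $t$, bounded variables, and a given strictly feasible point. After a start-up phase, our primal-dual method needs $O_T\big(\sqrt{k_0\cdots k_{T-1}}\,(\log n)^{3T/2+2}\big)$ iterations per digit of accuracy, in exact arithmetic. Branching factors and probabilities are arbitrary, and constraints on expectations are allowed. An iteration consists of two Riccati recursions: one for the Newton step and one for its complementarity target.

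## 0. Introduction

Steinbach [11] showed that the KKT systems of tree-sparse convex programs can be factorized by a recursion whose cost is linear in the tree size. This settles the cost of one interior point iteration and leaves the question of how many are needed. Observed iteration counts grow very slowly with problem size [5]. The standard guarantee is $O(\sqrt n\log(1/\varepsilon))$ for $n$ inequalities [10], and $n$ is at least proportional to the number of scenarios. Lee and Sidford [7] replace $n$ by the rank of the constraint matrix, but on a scenario tree the rank grows at the same rate.

We show that, for linear and convex quadratic objectives and a fixed number of stages, the tree size need only enter through logarithms. Under the square root, the *sum* of the node dimensions over the whole tree is replaced by their *product* along one scenario. A two-stage program with $d_0$ first-stage and $d_1$ second-stage variables thus needs $O(\sqrt{d_0d_1}\log^5 n)$ iterations per digit. We assume bounded variables and a strictly feasible starting point. No assumption is made on the distribution, on complete recourse, or on nondegeneracy. The bound is exponential in the number of stages.

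The method uses the ordinary primal-dual KKT matrix and differs only in the complementarity products it aims for. Every node adds a small amount of barrier weight to its subtree, on those inequalities that react most strongly to the node's own variables. The main step of the analysis shows that this rule is almost nonexpansive on all subtrees at once.

Sections 1 and 2 fix the setting and state the main theorem. The weights are constructed in Section 3, and their stability is proved in Section 4. Section 5 gives the algorithm and completes the proof. Section 6 compares the result with earlier work, and Section 7 concludes.

## 1. Preliminaries

Transposition is denoted by $^*$, and the orthogonal projector onto a subspace $\mathcal S$ by $P_{\mathcal S}$. Products, quotients and functions of vectors are taken componentwise. Empty matrices are allowed. We count exact real operations, including $\exp$ and $\log$.

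**1.1. Trees.** We use the notation of [11]. The tree has node set $V$, root $0$, and level sets $L_0,\dots,L_{T-1}$. Node $j$ has predecessor $\pi(j)$, successor set $S(j)$, subtree $V(j)$, and root path $\Pi(j)=\{0,\dots,j\}$.

**1.2. Interior Methods.** Consider the program

$$\min_y\ \varphi(y)=\tfrac12y^*Hy+f^*y\quad\text{s.t.}\quad y\in y^0+\mathcal N,\quad s:=By-b\ge0, \tag{1}$$

where $H\succeq0$, $\mathcal N$ is a subspace, and $B$ has $n\ge2$ rows and full column rank. A pair $(y,z)$ is *interior for $f$* if $y\in y^0+\mathcal N$, $s>0$, $z>0$, and $Hy+f-B^*z\perp\mathcal N$. Then $\varphi(y)-\min\varphi\le z^*s$ by weak duality.

We use the logarithmic coordinates

$$\omega=\tfrac12\log(zs),\qquad \xi=\tfrac12\log(z/s).$$

The *Newton step for $f$* toward a target $\tau>0$ for the products $zs$ is defined by

$$\Delta y\in\mathcal N,\quad \Delta s=B\Delta y,\quad H(y+\Delta y)+f-B^*(z+\Delta z)\perp\mathcal N,\quad \frac{\Delta z}{z}+\frac{\Delta s}{s}=-2r, \tag{2}$$

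where $r=\frac12\log(zs/\tau)$. Eliminating $\Delta z$ gives the usual KKT system, with Hessian $C^*C$ for

$$C=C(\xi):=\begin{pmatrix}\operatorname{Diag}(e^{\xi})B\\ H^{1/2}\end{pmatrix}.$$

The row set $\mathcal I$ of $C$ consists of *inequality rows* and *objective rows*. Vectors defined on the inequality rows are extended to $\mathcal I$ by zero.

**Lemma 1.** *Let $(y,z)$ and $(y',z')$ be interior for $f$.*

*(a) Let $g=-\sqrt{zs}\,r$ and $\delta=\frac12(\Delta z/z-\Delta s/s)$ in (2). Then $\sqrt{zs}\,\delta=(I-2P_{C\mathcal N})g$ on the inequality rows.*

*(b) $|\xi_i-\xi_i'|\le\log\big((z^*s+z'^*s')/\sqrt{z_is_iz_i's_i'}\big)$ for every inequality row $i$.*

*Proof.* (a) Eliminating $\Delta z$ gives $C^*(C\Delta y-2g)\perp\mathcal N$, so $C\Delta y=2P_{C\mathcal N}g$. On the inequality rows, $C\Delta y=\sqrt{zs}\,\Delta s/s$ and $\delta=-r-\Delta s/s$.

(b) We have $(z-z')^*(s-s')=(y-y')^*H(y-y')\ge0$. Hence $z_i's_i$ and $z_is_i'$ are at most $z^*s+z'^*s'$. Now use $e^{\xi_i'-\xi_i}=z_i's_i/\sqrt{z_is_iz_i's_i'}$ and symmetry. □

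## 2. Problem Class

**2.1. Formulation.** Node $j$ has variables $y_j\in\mathbb R^{d_j}$ with $d_j\ge1$. We study the program

$$\min\ \sum_{j\in V}\big(\tfrac12y_j^*H_jy_j+f_j^*y_j\big) \tag{3}$$

with $H_j\succeq0$, subject to the following constraints for all $j\in V$:

$$y_j=G_jy_{\pi(j)}+E_ju_j+h_j, \tag{4}$$

$$D_jy_j+\sum_{c\in S(j)}F_cy_c=e_j, \tag{5}$$

$$B_jy_j\ge b_j. \tag{6}$$

In the dynamics (4), the control $u_j$ is free and $G_0$ is empty. The *balance equations* (5) have $m_j$ rows, with $m_j=0$ in the leaves. The number of rows in (6) is arbitrary. This is an instance of (1), with $\mathcal N$ defined by the homogeneous forms of (4) and (5).

*Dimensions.* The *node dimension* is $k_j:=d_j+m_j$. We put

$$k:=\max_{j\in V}k_j,\qquad K:=\max_{j\in V}\prod_{v\in\Pi(j)}k_v\le k^T .$$

*Regularity assumptions.*

- (A1) Each $E_j$ has full column rank, and each block row $(F_cE_c)_{c\in S(j)}$ has full row rank.
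- (A2) Each $B_j$ has full column rank.
- (A3) We are given a feasible point $y^0$ with slack $s^0>0$, and numbers $U\ge1$, $\Omega>0$ such that $By-b\le Us^0$ and $\varphi(y)\le\varphi(y^0)+\Omega$ for all feasible $y$.

If (6) includes finite bounds on all variables, then (A2) holds, and $U$ and $\Omega$ can be computed from these bounds and $y^0$.

Assumption (A1) is a normalization. Suppose that (4) is replaced by arbitrary linear equations in $(y_j,y_{\pi(j)})$, and process the nodes from the leaves to the root. At node $j$, combinations of rows of (5) that annihilate all $F_cE_c$ are conditions on $y_j$ alone, and we move them to the equations of $j$. Combinations of those equations that do not involve $y_j$ are passed on to $\pi(j)$. The remaining ones are solved for $y_j$ in the form (4). This is the treatment of backward effects in [11], and it does not increase any $k_j$.

*Examples.* All three formulations of [11] are covered when the objective is convex quadratic and the variables are bounded. One collects states and controls in $y_j$, together with a copy of the preceding state in the incoming control form. If there are $m$ global constraints, each inner node receives $m$ partial sums, with redundant bounds, and $m$ balance equations. This adds $2m$ to its dimension. Constraints on conditional expectations, one group per node, already have the form (5).

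**2.2. Main Result.**

**Theorem 1.** *There is an absolute constant $c_0$ such that the following holds. Let the program (3)–(6) satisfy (A1)–(A3), let $0<\varepsilon\le1$, and put*

$$M:=\sqrt K\,\big(c_0T\log^3n\big)^{T/2}\log^2n .$$

*The algorithm of §5.1 finds a strictly feasible $y$ with $\varphi(y)\le\min\varphi+\varepsilon\Omega$ in*

$$O\big(M\log(nMU/\varepsilon)\big)$$

*iterations. Each iteration consists of a constant number of passes through the tree and takes $O(|V|k^3+nk^2)$ operations.*

## 3. Weights

We regard each row of $C$ that belongs to node $j$ as an additional successor of $j$. Nodes and rows together are called *cells*; the symbol $S(j)$ still refers to nodes only. For a cell $c$, let $\mathcal I(c)$ be the set of rows in its subtree, and write $x[c]:=\sum_{i\in\mathcal I(c)}x_i$ for $x\in\mathbb R^{\mathcal I}$.

The parameters of the method are

$$\alpha=\frac1{3\log(12n)+2},\qquad \beta=\frac\alpha{16},\qquad \lambda=\frac\beta T,\qquad \kappa_j=\frac{11}\beta\sqrt{\frac{k_j}\lambda}.$$

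Note that $\beta<1/100$. Put $\Gamma_0=1$, and $\Gamma_c=\kappa_{\pi(c)}\Gamma_{\pi(c)}$ for every other cell. Finally let

$$\Gamma=\max_c\Gamma_c,\qquad \rho=\frac{\beta}{8\Gamma},\qquad \theta=\beta\rho .$$

Since $\Gamma\le\sqrt K\,(121T/\beta^3)^{T/2}$, we have $1/\theta\le M$ for a suitable $c_0$.

**3.1. Leverage Scores of a Node.** Let $\mathcal Y_j$ be the space of vectors $(y_v)_{v\in V(j)}$ that satisfy the homogeneous forms of (4) and (5) at all nodes of $V(j)\setminus\{j\}$. Let $\Lambda_jy$ denote the left-hand side of (5) at $j$. We define three nested subspaces of $\mathbb R^{\mathcal I(j)}\subseteq\mathbb R^{\mathcal I}$, all depending on $\xi$:

$$\mathcal V_j=C\mathcal Y_j,\qquad \mathcal W_j=C\{y\in\mathcal Y_j:y_j=0\},\qquad \mathcal U_j=C\{y\in\mathcal Y_j:y_j=0,\ \Lambda_jy=0\}.$$

The space $\mathcal W_j$ is a direct sum of subspaces of $\mathbb R^{\mathcal I(c)}$, $c\in S(j)$. Let

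$$Q_j:=P_{\mathcal V_j}-P_{\mathcal U_j},\qquad \sigma^j=\sigma^j(\xi):=\operatorname{diag}Q_j .$$

The range of the projector $Q_j$ contains all interaction between the cells directly below $j$. The score $\sigma^j_i$ measures the share of row $i$ in this interaction.

These objects are computed by a Riccati recursion. Let $C_j$ be the block of $C$ in node $j$. With sums over $c\in S(j)$, define from the leaves to the root

$$R_j=C_j^*C_j+\sum\hat G_c^*\bar R_c\hat G_c,\qquad \Theta_j=\sum F_cZ_cF_c^*,\qquad \hat F_j=D_j+\sum F_c\hat G_c,$$

$$\bar R_j=R_j+\hat F_j^*\Theta_j^{-1}\hat F_j,\qquad Z_j=E_j(E_j^*\bar R_jE_j)^{-1}E_j^*,\qquad \hat G_j=(I-Z_j\bar R_j)G_j. \tag{7}$$

By (A1) and (A2), $R_j$ and $\Theta_j$ are positive definite. With linear terms carried along, (7) is the tree-sparse recursion for the Newton system (2), at cost $O(|V|k^3+nk^2)$. We also put

$$N_j=\operatorname{Diag}(R_j,\Theta_j),\qquad A_c=\begin{pmatrix}I\\-\Theta_c^{-1}\hat F_c\end{pmatrix}\begin{pmatrix}\hat G_c&Z_cF_c^*\end{pmatrix}.$$

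**Lemma 2.** *There are matrices $Y_j$ with row set $\mathcal I(j)$ and $k_j$ columns such that the following hold.*

*(a) The rows of $Y_j$ in node $j$ form $(C_j\ \ 0)$. For $c\in S(j)$, its rows in $\mathcal I(c)$ form $Y_cA_c$.*

*(b) $Y_j^*Y_j=N_j$ and $Q_j=Y_jN_j^{-1}Y_j^*$. In particular, $\sigma^j[j]=k_j$.*

*(c) If $\|\xi-\xi'\|_\infty\le1$, then $\sigma^j(\xi)[c]\le e^4\sigma^j(\xi')[c]$ for every cell $c$ with $\pi(c)=j$.*

*Proof.* Define $Y_j(x,\eta):=Cy$, where $y$ minimizes $\frac12\|Cy\|^2-\eta^*\Lambda_jy$ over $\mathcal Y_j$ subject to $y_j=x$. We prove by induction from the leaves that (a) holds, that $Y_j^*Y_j=N_j$, and that the minimizer satisfies $\Lambda_jy=\hat F_jx+\Theta_j\eta$.

Fix $y_c$ for some $c\in S(j)$. By induction, the constraint $\Lambda_cy=0$ is met by the multiplier $-\Theta_c^{-1}\hat F_cy_c$. The least value of $\|Cy\|^2$ on $V(c)$ under this constraint is therefore $y_c^*\bar R_cy_c$. Minimizing $\frac12y_c^*\bar R_cy_c-\eta^*F_cy_c$ over $G_cx+\operatorname{range}E_c$ gives $y_c=\hat G_cx+Z_cF_c^*\eta$. Since $Z_c\bar R_cZ_c=Z_c$,

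$$y_c^*\bar R_cy_c=x^*\hat G_c^*\bar R_c\hat G_cx+\eta^*F_cZ_cF_c^*\eta. \tag{8}$$

Summing over $c$ completes the induction.

The vectors $Y_j(x,0)$ span $\mathcal V_j\cap\mathcal W_j^\perp$, and the vectors $Y_j(0,\eta)$ span $\mathcal W_j\cap\mathcal U_j^\perp$. This proves (b).

By (b) and (8), for $c\in S(j)$,

$$\sigma^j[c]=\operatorname{tr}(R_j^{-1}\hat G_c^*\bar R_c\hat G_c)+\operatorname{tr}(\Theta_j^{-1}F_cZ_cF_c^*).$$

A row $q^*$ of $C_j$ has score $q^*R_j^{-1}q$. The first term on the right of (8) is a minimum of $\|Cy\|^2$ over an affine space. The second is a maximum of $2\eta^*F_cy_c-\|Cy\|^2$ over a subspace. Neither set depends on $\xi$. When $\xi$ is replaced by $\xi'$, both quadratic forms therefore change by a factor between $e^{-2}$ and $e^2$. The same holds for $qq^*$, and hence for $R_j$ and $\Theta_j$. This proves (c). □

**3.2. The Weight Function.** Let $w^{(0)}_i=1/n$ on inequality rows and $w^{(0)}_i=1/\sum_jd_j$ on objective rows, so that $w^{(0)}[0]=2$. For $t=0,\dots,T-1$ and $j\in L_t$, define

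$$\bar w_j=w^{(t)}[j],\qquad p_j=\frac{\lambda\bar w_j}{k_j},\qquad w^{(t+1)}=w^{(t)}+\sum_{j\in L_t}p_j\sigma^j. \tag{9}$$

The *weight function* is $w(\xi):=w^{(T)}$. Thus node $j$ increases the weight of its subtree by the factor $1+\lambda$ and distributes the increase according to its scores.

**Lemma 3.** *Let $w=w(\tilde\xi)$.*

*(a) $w_i\ge1/n$ on inequality rows, and $\bar w_j\le w[j]\le e^\beta\bar w_j$ for all $j\in V$.*

*(b) If $\|\xi-\tilde\xi\|_\infty\le1$, then every cell $c$ with $\pi(c)=j$ satisfies*

$$\sqrt{\sigma^j(\xi)[c]}\;\Gamma_j\sqrt{w[j]}\le\beta\,\Gamma_c\sqrt{w[c]} .$$

*(c) $w$ is computed by one backward and one forward pass in $O(|V|k^3+nk^2)$ operations.*

*Proof.* Statement (a) follows from $\sigma^j\ge0$, $\sigma^j[j]=k_j$ and $(1+\lambda)^T\le e^\beta$.

For (b), we have $w[c]\ge p_j\sigma^j(\tilde\xi)[c]$. Lemma 2(c) and statement (a) then give

$$\sigma^j(\xi)[c]\le\frac{2e^4k_j}{\lambda}\,\frac{w[c]}{w[j]}\le(\beta\kappa_j)^2\,\frac{w[c]}{w[j]} .$$

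For (c), run (7) at $\tilde\xi$. Then put $\Sigma_0^-=0$ and compute from the root to the leaves

$$\bar w_j=w^{(0)}[j]+\operatorname{tr}(N_j\Sigma_j^-),\qquad \Sigma_j=\Sigma_j^-+p_jN_j^{-1},\qquad \Sigma_c^-=A_c\Sigma_jA_c^*\quad(c\in S(j)). \tag{10}$$

By Lemma 2 and induction, $Y_j\Sigma_jY_j^*$ is the principal submatrix of $\sum_{v\in\Pi(j)}p_vQ_v$ on $\mathcal I(j)$. A row $q^*$ of $C_j$ with index $i$ therefore has weight $w_i^{(0)}+(q^*\ 0)\Sigma_j(q^*\ 0)^*$. □

*Remark.* Recursion (10) propagates the covariance of the closed-loop system when noise of covariance $p_jN_j^{-1}$ is injected at each node. The weight added to an inequality is the variance of its scaled slack. Objective rows enter only through their sums over nodes, so $H^{1/2}$ is never formed.

## 4. Stability in the Tree Norm

For a vector or matrix $g$ with rows $g_i$, $i\in\mathcal I$, put $|g|_c^2:=\sum_{i\in\mathcal I(c)}\|g_i\|^2$. For $w>0$ and $a\in\mathbb R^{\mathcal I}$, define

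$$\langle g\rangle_w:=\max_{c}\frac{|g|_c}{\Gamma_c\sqrt{w[c]}},\qquad \|a\|_w:=\langle\sqrt w\,a\rangle_w ,$$

where the maximum runs over all cells. The *tree norm* $\|a\|_w$ bounds the weighted root mean square of $a$ on every subtree, with a tolerance that grows with depth. Since rows are cells,

$$\|a\|_w\le\|a\|_\infty\le\Gamma\|a\|_w,\qquad \|ab\|_w\le\|a\|_\infty\|b\|_w,\qquad \|a\|_{w'}\le e^{\|\log(w'/w)\|_\infty}\|a\|_w. \tag{11}$$

**4.1. Reflections.** We say that $X$ is *dominated by $g$ at $\xi$* if $|X|_0\le|g|_0$ and

$$|X|_c\le|g|_c+\sqrt{\sigma^j(\xi)[c]}\,\big(|g|_j+|X|_j\big)\qquad\text{for all cells }c\ne0,\ j=\pi(c). \tag{12}$$

By Minkowski's inequality, domination is preserved when several pairs $(X,g)$ are multiplied by scalars and placed side by side.

Call a subspace $\mathcal S\subseteq\mathbb R^{\mathcal I(v)}$ *compatible below $v$* if, for every $j\in V(v)$, it contains $\mathcal U_j$ and its restriction to $\mathcal I(j)$ lies in $\mathcal V_j$. The spaces $\mathcal V_v$ and $\mathcal U_v$ are compatible below $v$, and $C\mathcal N$ is compatible below $0$. Indeed, trajectories can be restricted to subtrees, and those with $y_j=0$ and $\Lambda_jy=0$ can be extended by zero.

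**Lemma 4.** *(a) If $\mathcal S$ is compatible below $v$ and $g$ vanishes outside $\mathcal I(v)$, then $X=(I-2P_{\mathcal S})g$ is dominated by $g$.*

*(b) If $X$ is dominated by $g$ at $\xi$, and $w=w(\tilde\xi)$ with $\|\xi-\tilde\xi\|_\infty\le1$, then $\langle X\rangle_w\le e^{3\beta}\langle g\rangle_w$.*

*Proof.* (a) The matrix $X$ vanishes outside $\mathcal I(v)$, and $|X|_v=|g|_v$. Hence $|X|_c=|g|_c$ whenever $\mathcal I(c)$ contains $\mathcal I(v)$ or is disjoint from it. The remaining cells have $j=\pi(c)\in V(v)$.

For such a cell, let $g'$ and $X'$ be the restrictions of $g$ and $X$ to $\mathcal I(j)$, and put $x=\frac12(g'-X')$. By compatibility, the columns of $x$ lie in $\mathcal V_j$, and those of $g'-x$ are orthogonal to $\mathcal U_j$. Thus

$$x=Q_jx+P_{\mathcal U_j}g' .$$

The projector $Q':=P_{\mathcal W_j}-P_{\mathcal U_j}$ satisfies $Q_jQ'=Q'$. Substituting into $X'=g'-2x$ yields

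$$X'=(I-2P_{\mathcal W_j})g'+Q_j\big(X'-(I-2Q')g'\big).$$

The reflection $I-2P_{\mathcal W_j}$ is block diagonal with respect to the cells directly below $j$. On $\mathcal I(c)$, the first term therefore has norm $|g|_c$. The second has norm at most $|Q_j|_c(|X|_j+|g|_j)$, and $|Q_j|_c^2=\sigma^j[c]$.

(b) Divide (12) by $\Gamma_c\sqrt{w[c]}$ and apply Lemma 3(b). This gives $\langle X\rangle_w\le\langle g\rangle_w+\beta(\langle g\rangle_w+\langle X\rangle_w)$. Finally, $(1+\beta)/(1-\beta)\le e^{3\beta}$. □

**4.2. The Weight Function Is Almost Nonexpansive.** The diagonal of a difference of projectors need not change by a small relative amount in each coordinate. However, its derivative is governed by two reflections to which Lemma 4 applies.

**Theorem 2.** *Let $w=w(\xi)$, and let $a$ be a vector on the inequality rows.*

*(a) The derivative $\dot w$ of the weight function at $\xi$ in direction $a$ satisfies $\|\dot w/(2w)\|_w\le e^{5\beta}\|a\|_w$.*

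*(b) If $\Gamma\|a\|_w\le\beta/4$, then $w'=w(\xi+a)$ satisfies*

$$\|\log(w'/w)\|_\infty\le\beta,\qquad \|\tfrac12\log(w'/w)\|_w\le e^{7\beta}\|a\|_w .$$

*Proof.* (1) *The scores.* Each of our subspaces is the image of a fixed subspace under $\operatorname{Diag}(e^\xi)$. The derivative of its projector $P$ is therefore $(I-P)\operatorname{Diag}(a)P$ plus the transpose of this matrix. Subtracting the formulas for $\mathcal V_v$ and $\mathcal U_v$ gives

$$\dot Q_v=J+J^*,\qquad J=(I-P_{\mathcal V_v}-P_{\mathcal U_v})\,g^v,\qquad g^v:=\operatorname{Diag}(a)Q_v .$$

Hence $J$ is the mean of

$$X^{v,1}:=(I-2P_{\mathcal V_v})g^v\quad\text{and}\quad X^{v,2}:=(I-2P_{\mathcal U_v})g^v .$$

Since $J=JQ_v$ and row $i$ of $Q_v$ has squared norm $\sigma_i^v$, we obtain

$$|\dot\sigma_i^v|\le2\sqrt{\sigma_i^v}\;x_i^v,\qquad (x_i^v)^2:=\tfrac12\big(\|X_i^{v,1}\|^2+\|X_i^{v,2}\|^2\big). \tag{13}$$

Place all matrices $\sqrt{p_v/2}\,X^{v,l}$, for $v\in V$ and $l=1,2$, side by side to form $X$. Form $g$ in the same way from two copies of each $\sqrt{p_v/2}\,g^v$. Then

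$$\|X_i\|^2=\sum_vp_v(x_i^v)^2,\qquad \|g_i\|^2=a_i^2\sum_vp_v\sigma_i^v\le w_ia_i^2 .$$

Lemma 4 now gives

$$\langle X\rangle_w\le e^{3\beta}\|a\|_w. \tag{14}$$

It remains to account for the variation of the coefficients $p_v$. For a nonnegative vector $q$ depending smoothly on $\xi$, consider the Fisher information

$$\mathcal F_c(q):=\sum_{i\in\mathcal I(c)}\frac{\dot q_i^2}{4q_i}.$$

Terms with $q_i=0$ have $\dot q_i=0$ and are omitted. Put $\gamma_v:=\dot p_v/(2p_v)$. By the Cauchy–Schwarz inequality, $\mathcal F_c$ is subadditive, and

$$\bar w_v\gamma_v^2\le\mathcal F_v(w^{(t)})\qquad\text{for }v\in L_t. \tag{15}$$

(2) *Weight received from ancestors.* Let $c$ be a cell of depth $t$. Split $|X|_c^2=\mathsf a_c^2+\mathsf b_c^2$, where $\mathsf a_c^2$ collects the terms $p_v(x_i^v)^2$ of proper ancestors $v$ of $c$, and $\mathsf b_c^2$ those of nodes $v\in V(c)$. If $c$ is a row, then $\mathsf b_c=0$. Let $\hat\gamma_c$ be the largest $|\gamma_v|$ among the proper ancestors, with $\hat\gamma_0=0$.

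On $\mathcal I(c)$, the vector $w^{(t)}$ is the constant $w^{(0)}$ plus the terms $p_v\sigma^v$ of the proper ancestors. Subadditivity, (13), and Minkowski's inequality give

$$\sqrt{\mathcal F_c(w^{(t)})}\le\mathsf a_c+\hat\gamma_c\sqrt{w^{(t)}[c]}. \tag{16}$$

We claim that

$$\hat\gamma_c\le\beta\,\Gamma_c\langle X\rangle_w. \tag{17}$$

This holds at the root. Suppose that it holds at node $j$. Then (15), (16) and $w[j]\le2\bar w_j$ yield

$$|\gamma_j|\le|X|_j/\sqrt{\bar w_j}+\hat\gamma_j\le(\sqrt2+\beta)\Gamma_j\langle X\rangle_w\le2\Gamma_j\langle X\rangle_w .$$

Since $\beta\kappa_j\ge2$, (17) follows for all cells directly below $j$.

(3) *Weight added inside the subtree.* Let $v\in V(c)\cap L_{t'}$ with $t'\ge t$. The sum $\sigma^v[v]=k_v$ is constant, so the mixed term in $\mathcal F_v(p_v\sigma^v)$ vanishes. By (13) and (15),

$$\mathcal F_v(p_v\sigma^v)=p_v\mathcal F_v(\sigma^v)+\lambda\bar w_v\gamma_v^2\le p_v\sum_i(x_i^v)^2+\lambda\,\mathcal F_v(w^{(t')}).$$

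The sets $\mathcal I(v)$ on one level are disjoint, so

$$\mathcal F_c(w^{(t'+1)})\le(1+\lambda)\,\mathcal F_c(w^{(t')})+\sum_{v\in V(c)\cap L_{t'}}p_v\sum_i(x_i^v)^2 .$$

If $c$ is a row, its weight does not change after step $t$. In both cases, (16) and (17) give

$$\mathcal F_c(w)\le e^\beta\Big(\big(\mathsf a_c+\hat\gamma_c\sqrt{w[c]}\big)^2+\mathsf b_c^2\Big)\le e^\beta\big(|X|_c+\hat\gamma_c\sqrt{w[c]}\big)^2\le e^{3\beta}\,\Gamma_c^2\,w[c]\,\langle X\rangle_w^2 .$$

Together with (14), this proves (a).

(4) *Integration.* Follow the segment from $\xi$ to $\xi+a$. As long as the weights stay within factors $e^{\pm\beta}$ of $w$, statement (a) and (11) bound the derivative of $\frac12\log w(\cdot)$ by $e^{7\beta}\|a\|_w$ in the fixed norm $\|\cdot\|_w$. Up to that point, the logarithm of each weight changes by at most $2\Gamma e^{7\beta}\|a\|_w<\beta$. By continuity, the weights stay within these factors on the whole segment, and (b) follows. □

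## 5. The Algorithm

By Lemmas 1 and 4, the response of $\xi$ to a change of $\omega$ is almost nonexpansive. By Theorem 2, so is the response of $\frac12\log w$ to a change of $\xi$. A slight damping turns the composition into a contraction.

**5.1. Description.** The method maintains vectors $s,z>0$, a barrier parameter $\mu>0$, and an *anchor* $\bar\xi$. Every iteration first computes

$$\tilde\xi=(1-\alpha)\xi+\alpha\bar\xi,\qquad w=w(\tilde\xi),\qquad \bar\xi^+=\bar\xi+\theta(\xi-\bar\xi),$$

and takes the target $\tau=\mu w$ on the inequality rows. It then updates the other variables according to the current phase.

*Phase 0: initial weights.* Set $\mu=\Omega$ and start from

$$\xi=\bar\xi=\log(\sqrt\mu/s^0),\qquad s=\sqrt{w(\xi)}\,s^0,\qquad z=\mu w(\xi)/s,$$

where $w(\xi)$ is restricted to the inequality rows. These values satisfy $\xi=\frac12\log(z/s)$. In each iteration, move every $\log s_i$ toward $\log s_i^0$ by $\theta$, or by the remaining distance if that is smaller. Then set $z^+=\tau/s^+$. When $s=s^0$, put $y=y^0$, $z^0=z$, and $f':=B^*z^0-Hy^0$. The pair $(y^0,z^0)$ is interior for $f'$.

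*Phase 1: centering.* Take full Newton steps (2) for $f'$ and set $\mu^+=e^\theta\mu$, until $\mu\ge16nU\Omega/\theta$.

*Phase 2: optimization.* Take full Newton steps (2) for $f$ and set $\mu^+=e^{-\theta}\mu$, until $\mu\le\varepsilon\Omega/3$.

**5.2. Analysis.** With $r=\frac12\log(zs/(\mu w))$ on the inequality rows, we show that all iterates satisfy

$$\|r\|_w\le\rho, \tag{18}$$

$$\|\xi-\bar\xi\|_\infty\le1/\alpha. \tag{19}$$

Condition (18) implies $\|r\|_\infty\le\beta/8$. By Lemma 3(a), it therefore also implies

$$z_is_i\ge\frac\mu{2n},\qquad z^*s\le3\mu. \tag{20}$$

**Lemma 5.** *Suppose that (18) and (19) hold up to the current iterate. Then the next iterate has $s^+,z^+>0$, satisfies (18), and has $\|\xi^+-\xi\|_\infty\le1$.*

*Proof.* We first show that every step has the form

$$\omega^+=\omega-r+\epsilon_1,\qquad \xi^+=\xi+\delta+\epsilon_2,\qquad \|\delta\|_w\le e^{4\beta}\rho,\qquad \|\epsilon_1\|_w,\|\epsilon_2\|_w\le\beta\rho. \tag{21}$$

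In Phase 0 this holds with $\delta=-r$, $\epsilon_1=0$, and $\epsilon_2=\log(s/s^+)$.

For a Newton step, let $\delta=\frac12(\Delta z/z-\Delta s/s)$. Suppose first that the current pair is interior for the cost vector in use. By (19), $\|\xi-\tilde\xi\|_\infty\le1$. Lemma 1(a), Lemma 4, and $\sqrt{zs}=\sqrt{\mu w}\,e^r$ then give

$$\|\delta\|_w\le e^{3\beta+\beta/4}\rho .$$

The only Newton step not covered by this case is the first one of Phase 2. By linearity, it is the step for $f'$ plus a correction $(\Delta y',\Delta z')$ with

$$\Delta z'/z=-\Delta s'/s,\qquad \|C\Delta y'\|^2=-(f-f')^*\Delta y' .$$

If $d\in\mathcal N$ and $\|Bd/s^0\|_\infty\le1$, then $y^0\pm d$ are feasible. Convexity and (A3) give $|\nabla\varphi(y^0)^*d|\le\Omega$, and (20) gives $|(z^0)^*Bd|\le3\Omega$. Since $f-f'=\nabla\varphi(y^0)-B^*z^0$, the number $\chi:=\|\Delta s'/s\|_\infty$ satisfies

$$\frac{\mu}{2n}\chi^2\le\|C\Delta y'\|^2\le4\Omega\|\Delta s'/s^0\|_\infty\le4U\Omega\chi .$$

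Thus $\chi\le\theta/2=\beta\rho/2$. Hence $\|\delta\|_w\le e^{4\beta}\rho$ for every Newton step.

In particular, $\|\delta\|_\infty\le\beta/4$. The relative changes $\Delta z/z=\delta-r$ and $\Delta s/s=-\delta-r$ are less than $\frac12$ in absolute value, so positivity is preserved. Using $|\log(1+x)-x|\le x^2$ for $|x|\le\frac12$, we obtain $|\epsilon_1|,|\epsilon_2|\le r^2+\delta^2$ componentwise. By (11), this proves (21), which also gives $\|\xi^+-\xi\|_\infty\le1$.

The argument of the weight function changes by

$$a=\tilde\xi^+-\tilde\xi=(1-\alpha)(\delta+\epsilon_2)+\alpha\theta(\xi-\bar\xi).$$

By (19) and (21), $\|a\|_w\le e^{4\beta}(1-\alpha+2\beta)\rho\le\rho$, so Theorem 2(b) applies. On the inequality rows,

$$r^+=\epsilon_1-\tfrac12\log(\mu^+/\mu)-\tfrac12\log(w^+/w).$$

Consequently, since $\alpha=16\beta$,

$$\|r^+\|_{w^+}\le e^\beta\big(\tfrac32\beta\rho+e^{7\beta}\|a\|_w\big)\le e^{12\beta}\big(1-\alpha+\tfrac72\beta\big)\rho\le\rho. \qquad\square$$

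*Proof of Theorem 1.* Initially $r=0$ and $\xi=\bar\xi$. Number the iterates $0,1,2,\dots$, and suppose that (18) and (19) hold for all iterates before $q$. By Lemma 5, iterate $q$ satisfies (18), and hence (20). We verify (19).

Let $p\le p'\le q$. If iterates $p$ and $p'$ are interior for the same cost vector, then Lemma 1(b) and (20) give

$$\|\xi^{(p')}-\xi^{(p)}\|_\infty\le\log(12n)+\theta(p'-p).$$

The same bound holds within Phase 0, where $\mu$ is constant and $\xi=\omega-\log s$. The last iterate of Phase 0 is interior for $f'$. The single step that changes the cost vector moves $\xi$ by at most $1$. Therefore, for all $p\le q$,

$$\|\xi^{(q)}-\xi^{(p)}\|_\infty\le3\log(12n)+1+\theta(q-p).$$

The anchor $\bar\xi^{(q)}$ is a convex combination of the vectors $\xi^{(p)}$. The mean value $\ell_q$ of $q-p$ in this combination satisfies $\ell_0=0$ and $\ell_{q+1}=(1-\theta)\ell_q+1$, so $\ell_q\le1/\theta$. It follows that

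$$\|\xi^{(q)}-\bar\xi^{(q)}\|_\infty\le3\log(12n)+2=1/\alpha,$$

which completes the induction.

The final pair is interior for $f$, and its duality gap is at most $3\mu\le\varepsilon\Omega$. Phase 0 takes at most $\lceil\log(3n)/\theta\rceil$ iterations, because $1/n\le w_i\le3$ on the inequality rows. Phases 1 and 2 take $O(\theta^{-1}\log(nU/(\theta\varepsilon)))$ iterations. Since $1/\theta\le M$, this is the asserted bound. The cost of an iteration follows from (7) and Lemma 3(c). □

*Remarks.* By (20), the iterates of Phases 1 and 2 satisfy $z_is_i\ge z^*s/(6n)$. They therefore lie in a standard wide neighborhood of the ordinary central path, and the weights select a route within it.

All nodes of one level can be processed in parallel. For fixed $T$ and $k$, and up to a factor polylogarithmic in $n$, the whole method takes parallel time $O(\log(nU/\varepsilon))$ and work $O(n\log(nU/\varepsilon))$.

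## 6. Other Interior Approaches

**6.1. Stochastic Programs.** Structured factorizations such as [1, 11] reduce the cost of a Newton step and leave the iteration bound unchanged. Zhao's barrier decomposition method [13] for two stages has a bound polynomial in the number of scenarios. Mehrotra and Özevin [9] obtain a scenario-independent bound on the first-stage iterations of a weighted two-stage decomposition method, under a probabilistic assumption on the second-stage barriers. Theorem 1 is a worst-case bound for any fixed number of stages, and it counts all Newton steps. We know of no earlier interior method for this class whose worst-case iteration count is polylogarithmic in the tree size.

**6.2. Adaptive Weights.** Leverage scores as barrier weights go back to Vaidya [12]. Lee and Sidford [7] used them to obtain the square-root-of-rank bound for linear programs. For $T=1$, Theorem 1 recovers that bound up to logarithms, and the tree norm is essentially their mixed norm. A primal-dual path with leverage-score targets, stabilized by an exponent perturbation of order $1/\log n$, is due to van den Brand, Lee, Sidford and Song [2]. Our damping is a variant of that idea. Following prescribed complementarity targets is the framework of [6], and initialization through an auxiliary cost vector is standard; see [7].

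These weightings have a single level, and their total weight is at least the rank of the whole problem. The new ingredients here are the scores of the projector differences $Q_j$, their hierarchical accumulation (9), and the stability theory of Section 4.

**6.3. Small Width and Depth.** Dong, Lee and Ye [4] solve linear programs of small treewidth in nearly linear sequential time, with polynomial dependence on the width and no restriction on depth. They make the steps cheap through data structures, but still take of order $\sqrt n$ of them. Our result concerns the number of steps, and hence the number of KKT factorizations and synchronization rounds.

Polylogarithmic parallel time for fixed dimensions and depth is also attainable without interior methods. Parametric search solves linear programs of treedepth $D$ exactly in parallel time $(\log n)^{O(2^D)}$ [3]. Nesting a cutting-plane method such as [8] over the stages multiplies the number of sequential rounds by about $k_t\log(1/\varepsilon)$ per stage. In Theorem 1, a stage contributes the factor $O(\sqrt{k_tT\log^3n})$, and $\log(1/\varepsilon)$ occurs only once.

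## 7. Conclusions

For linear and convex quadratic tree-sparse programs of fixed depth that satisfy (A1)–(A3), refining the scenario tree raises the iteration bound only polylogarithmically. The required weights are obtained from the matrices of the Riccati recursion by one additional forward pass.

The result is asymptotic. Its constants are large, the step length is conservative, and we have not tested the method numerically. For trees with uniform branching, the bound improves on $\sqrt n$ once the branching factor is sufficiently large compared with $kT$ times a power of $\log n$. It gives no improvement for long chains or deep binary trees. We have not proved that the exponential dependence on $T$ is necessary, and general smooth convex objectives remain to be treated.
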